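# VARIATIONAL PRINCIPLES WITH SCHATTEN-CLASS PERTURBATIONS IN HILBERT SPACES: HOW MUCH OF A PARETO FRONT CAN BE ATTAINED

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variational principles of Bao and Mordukhovich produce efficient points one at a time. We ask how much of the weak Pareto front can be attained after one small perturbation that is Lipschitzian for a seminorm $\|P\cdot\|$, where $P$ belongs to the Schatten class $\mathcal S_\beta$. Here $\mathcal S_0$ denotes the operators of finite rank. We consider epiclosed mappings with bounded domain in an infinite-dimensional Hilbert space and values in $\mathbb R^m$, bounded from below with respect to a solid ordering cone. The Hausdorff dimension that can be guaranteed in every open part of the front is exactly
$$\min\big\{m-1,\ \max\{1+\beta/2,\ \beta\}\big\}.$$
A single Lipschitzian vector problem shows that this value cannot be increased for any $\beta\ge0$. In that problem, every Lipschitzian perturbation depending on finitely many linear functionals, however large, leaves a set of weak minimizers of dimension at most one. For $\beta>0$ and mappings with bounded range, we deduce that arbitrarily small perturbations of class $\mathcal S_\beta$ can always enforce the Bao–Mordukhovich coercivity condition if and only if $m=2$ or $\beta>m-1$.

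**Keywords:** multiobjective optimization, variational principles, existence of optimal solutions, coercivity, Schatten classes, Hausdorff dimension.

## 1 Introduction

This paper concerns the *multiobjective optimization* problem
$$\text{minimize } F(x)\ \text{ subject to }\ x\in X, \tag{1.1}$$
where $X$ is an infinite-dimensional real Hilbert space and $F\colon X\rightrightarrows Z=\mathbb R^m$, $m\ge2$, has bounded domain. As in [3], the relation $z_1\le z_2$ means $z_1-z_2\in\Theta$. The cone $\Theta$ is closed, convex, pointed, and solid, and we fix a unit vector $\xi\in-\operatorname{int}\Theta$.

Without compactness or convexity, (1.1) may have no solutions. Bao and Mordukhovich [3] address this in two ways. Their extension of *Ekeland's principle* [7] provides, under closedness and boundedness assumptions, a pair $(\bar x,\bar z)\in\operatorname{gph}F$ with
$$z-\bar z+\frac\varepsilon\lambda\|x-\bar x\|\xi\not\le0\quad\text{for all other }(x,z)\in\operatorname{gph}F, \tag{1.2}$$
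and their *subdifferential principle* replaces the distance term, to first order, by one small linear functional. One of their existence theorems assumes instead the *coercivity condition*: for some compact set $\Xi\subset X$,
$$\text{every }z\in F(X)\text{ satisfies }z'\le z\text{ for some }z'\in F(\Xi). \tag{1.3}$$
See [3, Theorems 3.2, 3.5, and 4.1]. The two principles yield one point, whereas (1.3) makes the whole front attained.

For one point, much less than the full norm in (1.2) is needed. A small linear perturbation suffices by Stegall's principle [16]. Vector versions of it, and of the smooth principles [4, 5], are given by Finet, Quarta, and Troestler [8]. A multiobjective front, however, has dimension $m-1$. This raises the question of *how far the norm in* (1.2) *can be weakened if a large part of the front is to be recovered*.

We replace the norm by $\|P\cdot\|$ with a compact operator $P$, and we allow all perturbations that are Lipschitzian for this seminorm. If the singular values of $P$ are $\beta$-summable, the answer is governed by
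$$D_\beta:=\max\{1+\beta/2,\ \beta\}. \tag{1.4}$$
Thus $D_\beta$ equals $1$ for operators of finite rank, $3/2$ for nuclear operators, and $2$ for Hilbert–Schmidt operators, where the formula changes. We prove the following.

- For every epiclosed $F$ with nonempty bounded domain that is $\Theta$-bounded from below, some arbitrarily small perturbation of class $\mathcal S_\beta$ makes a set of dimension at least $\min\{m-1,D_\beta\}$ attained in every open part of the front.
- There is a Lipschitzian single-valued problem on a closed bounded set with the following property. For every $\beta\ge0$ and $P\in\mathcal S_\beta$, the points satisfying even the weak local version of (1.2) with the term $\|P(x-\bar x)\|\xi$ form a set of dimension at most $D_\beta$. This makes the first assertion sharp.

Section 2 introduces the perturbations and the tools we use. Section 3 proves the variational principle, and Section 4 constructs the example. Section 5 combines them to obtain the exact dimension and the threshold for (1.3), and compares the results with earlier work.

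We write $\mathbb B$ for the closed unit ball of $X$, $\mathcal H^D$ for the $D$-dimensional Hausdorff measure, and $\dim_H$ for the Hausdorff dimension. The space $Z$ carries the Euclidean norm. A mapping $f\colon\Omega\to Z$ is regarded as a set-valued mapping with empty values outside $\Omega$.

## 2 Attained fronts and controlled perturbations

Fix a linear hyperplane $Y\subset Z$ with $Y\cap\Theta=\{0\}$, so that $Z=Y\oplus\mathbb R\xi$. We use the standard scalarizing function [9]
$$\gamma(z):=\min\{r\in\mathbb R\mid z\le r\xi\}.$$
It is finite, sublinear, and monotone. It satisfies $\gamma(z+r\xi)=\gamma(z)+r$, and it is negative exactly on $\operatorname{int}\Theta$. Since it is positive on $Y\setminus\{0\}$, there are $\ell,\kappa>0$ such that
$$|\gamma(z)-\gamma(z')|\le\ell\|z-z'\|\ \text{ on }Z,\qquad \gamma(t)\ge\kappa\|t\|\ \text{ on }Y. \tag{2.1}$$
A pair $(\bar x,\bar z)\in\operatorname{gph}F$ is a *weak minimizer* if $\gamma(z-\bar z)\ge0$ for all $z\in F(X)$. By subadditivity, this holds whenever $\bar z$ minimizes $\gamma(\cdot-t)$ over $F(X)$ for some $t$.

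We call $F$ *admissible* if its domain is nonempty and bounded, its epigraph $\{(x,z)\mid z\in F(x)-\Theta\}$ is closed, and $F(X)\subset C-\Theta$ for a bounded set $C$. The last two properties are the epiclosedness and $\Theta$-boundedness from below of [3]. For such $F$ and $t\in Y$ put
$$\varphi(t,x):=\inf_{z\in F(x)}\gamma(z-t),\qquad V(t):=\inf_{x\in X}\varphi(t,x).$$
Closedness of the epigraph gives
$$\varphi(t,x)\le r\iff t+r\xi\in F(x)-\Theta. \tag{2.2}$$
Hence $\varphi(t,\cdot)$ is proper, lower semicontinuous, and bounded from below. The functions $V$ and $\varphi(\cdot,x)$, $x\in\operatorname{dom}F$, are $\ell$-Lipschitzian. The *front* of $F$, meaning the boundary of the upper image $F(X)-\Theta$, is the Lipschitzian graph $\{t+V(t)\xi\mid t\in Y\}$.

**Definition 2.1 (attained part of the front).** *The* ATTAINED SET *of an admissible mapping $F$ is*
$$R(F):=\{t\in Y\mid \varphi(t,\cdot)\text{ attains its infimum}\}.$$

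By (2.2), we have $t\in R(F)$ if and only if the point of the front over $t$ belongs to the upper image. In particular, the upper image is closed if and only if $R(F)=Y$. Dimensions may be measured either in $Y$ or on the front.

For $\beta>0$, let $\mathcal S_\beta$ consist of the compact operators $P$ from $X$ into a Hilbert space whose singular values satisfy
$$\|P\|_\beta:=\Big(\sum_i\lambda_i(P)^\beta\Big)^{1/\beta}<\infty.$$
Let $\mathcal S_0$ consist of the bounded operators of finite rank, with $\|P\|_0:=\|P\|$. In all cases $\|P\|\le\|P\|_\beta$.

**Definition 2.2 (controlled perturbations).** *A mapping $g$ from $X$ to $Z$ or to $\mathbb R$ is* CONTROLLED *by $P$ if*
$$\|g(x)-g(x')\|\le\|P(x-x')\|\quad\text{for all }x,x'\in X.$$
*We denote by $\mathcal G_\beta(\varepsilon)$ the set of mappings $g\colon X\to Z$ with $g(0)=0$ that are controlled by some $P\in\mathcal S_\beta$ with $\|P\|_\beta<\varepsilon$.*

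The case $\beta=0$ covers all continuous linear perturbations and all Lipschitzian functions of finitely many continuous linear functionals. For a real-valued $g$, passing from $F$ to $F+g\xi$ replaces $\varphi$ by $\varphi+g$.

Controlled functions can be summed. If $g_i$ is controlled by $P_i$ and $\sum_{i\ge1}g_i$ converges pointwise, then by the Cauchy–Schwarz inequality the sum is controlled by $Px:=(2^iP_ix)_i$. For $\beta>0$, the triangle inequality in Schatten classes [14] gives
$$\|P\|_\beta^b\le\sum_i\big(2^i\|P_i\|_\beta\big)^b,\qquad b:=\min\{1,\beta\}. \tag{2.3}$$

We also need a known dimension reduction result. For a nonempty bounded subset $S$ of a finite-dimensional Euclidean space $E$, put $w(S):=\mathbb E\sup_{u\in S}|\langle\zeta,u\rangle|$, where $\zeta$ is a standard Gaussian vector in $E$. For sets $S_1,\dots,S_L$ in the ball of radius $2$, Gaussian concentration yields
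$$w(S_1\cup\dots\cup S_L)\le\max_iw(S_i)+2\sqrt{2\log L}. \tag{2.4}$$

**Lemma 2.3 (Gaussian compression).** *There is an absolute constant $C_0$ such that, for every such set $S\subset E$ and every integer $K\ge1$, some linear mapping $G\colon E\to\mathbb R^K$ satisfies*
$$\|G\|_2^2\le3\dim E,\qquad \|Gu\|\ge\|u\|-C_0K^{-1/2}w(S)\ \text{ for all }u\in S.$$

**Proof.** Let $G$ have independent centered Gaussian entries of variance $1/K$. Then $\mathbb E\|G\|_2^2=\dim E$. The matrix deviation inequality (see [15] and [17, Theorem 9.1.1]) states that
$$\mathbb E\sup_{u\in S}\big|\|Gu\|-\|u\|\big|\le CK^{-1/2}w(S)$$
with an absolute constant $C$. By Markov's inequality, both random quantities are at most three times their expectations with positive probability. △

## 3 A simultaneous variational principle

For a proper function $\phi$ bounded from below, put
$$M(\phi,\delta):=\{x\mid\phi(x)\le\inf\phi+\delta\}.$$
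If $|h|\le r$ on $\operatorname{dom}\phi$, then
$$M(\phi+h,\delta)\subset M(\phi,\delta+2r). \tag{3.1}$$
We call a set *$\eta$-small* if finitely many closed balls of radius $\eta$ cover it.

The main step is to localize the approximate minimizers of many functions with one perturbation. For $\beta\ge2$ a direct construction suffices. For $0<\beta<2$ that construction has too large a rank, and we compress it after a preliminary linear tilt.

**Lemma 3.1 (localization of finite families).** *Let $\beta\ge0$, $0<D<D_\beta$, and $\varepsilon,\eta\in(0,1)$. The following holds for all sufficiently small $\sigma>0$. Given $N\le\sigma^{-D}$ proper functions $\phi_1,\dots,\phi_N$, bounded from below and with domains in $\mathbb B$, there is $g\colon X\to\mathbb R$ controlled by some $P\in\mathcal S_\beta$ with $\|P\|_\beta\le3\varepsilon$ such that every set $M(\phi_j+g,\sigma)$ is $\eta$-small. For $\beta=0$ the function $g$ can be chosen linear.*

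**Proof.** Put $\theta:=\eta^2/4$. Constants in $O(\cdot)$ depend only on $\beta,D,\varepsilon,\eta$.

*Step 1: a direct perturbation, and the case $\beta\ge2$.* Given $s>0$ and a nonempty index set $J$, choose $x_j\in M(\phi_j-s\|\cdot\|^2,\theta s)$ for $j\in J$ and define
$$h(x):=s\min_{l\in J}\big(\|x_l\|^2-2\langle x,x_l\rangle\big)=s\min_{l\in J}\|x-x_l\|^2-s\|x\|^2. \tag{3.2}$$
Let $\Pi$ be the orthogonal projection onto $E:=\operatorname{span}\{x_l\mid l\in J\}$. Then $h$ is controlled by $2s\Pi$, and $-s\le h\le3s$ on $\mathbb B$. The choice of $x_j$ and the second expression in (3.2) show that, for $j\in J$,
$$(\phi_j+h)(x)\le(\phi_j+h)(x_j)+3\theta s\ \Longrightarrow\ \min_{l\in J}\|x-x_l\|^2\le4\theta=\eta^2. \tag{3.3}$$

If $\beta\ge2$, take $J=\{1,\dots,N\}$, $s=\sigma/\theta$, and $g=h$. Since $D<\beta$, we have $\|2s\Pi\|_\beta=O(\sigma^{1-D/\beta})\to0$. This proves the lemma for $\beta\ge2$.

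*Step 2: a linear tilt, and the case $\beta=0$.* The conjugate functions
$$W_j(y):=\sup_x\big[\langle y,x\rangle-\phi_j(x)\big]$$
are finite, convex, and $1$-Lipschitzian. Choose $y_0$ at which the function $N^{-1}\sum_jW_j(y)-\|y\|^2/\varepsilon$ is within $\sigma/N$ of its supremum and is at least its value at $0$. Then $\|y_0\|\le\varepsilon$. By the parallelogram identity, the nonnegative functions
$$\Delta_j(y):=W_j(y_0+y)+W_j(y_0-y)-2W_j(y_0)$$
satisfy
$$\sum_{j=1}^N\Delta_j(y)\le\frac{2N}\varepsilon\|y\|^2+2\sigma\quad\text{for all }y\in X. \tag{3.4}$$
Put $\phi_j^1:=\phi_j-\langle y_0,\cdot\rangle$. For $x\in M(\phi_j^1,\delta)$ we have $W_j(y_0+y)\ge W_j(y_0)-\delta+\langle y,x\rangle$. Therefore
$$\langle y,x-x'\rangle\le\Delta_j(y)+2\delta\quad\text{whenever }x,x'\in M(\phi_j^1,\delta). \tag{3.5}$$

Taking $\delta=\sigma$ and $y$ parallel to $x-x'$ with $\|y\|=\sqrt{\sigma/N}$, we get
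$$\operatorname{diam}M(\phi^1_j,\sigma)\le(2/\varepsilon+4)\sqrt{N\sigma}.$$
If $\beta=0$, then $D<1$ and this bound tends to zero. So $g=-\langle y_0,\cdot\rangle$ proves the lemma for $\beta=0$.

*Step 3: compression for $0<\beta<2$.* Increasing $D$ if necessary, assume $1<D<1+\beta/2$. Fix $\alpha>0$ with $D+\alpha<1+\beta/2$ and an integer $k>D/\alpha$. Put
$$s_i:=(12/\theta)^{k+1-i}\sigma\quad(1\le i\le k),\qquad \delta:=13s_1,\qquad M_j:=M(\phi_j^1,\delta).$$
All the numbers $s_i$ and $\delta$ are $O(\sigma)$.

We construct index sets $\{1,\dots,N\}=J_1\supset\dots\supset J_{k+1}$ and functions $g_i$ with $|g_i|\le3s_i$. Round $i$ takes care of the indices in $J_i\setminus J_{i+1}$. If $J_i=\emptyset$, put $g_i=0$ and $J_{i+1}=\emptyset$. Otherwise apply the construction of Step 1, with $s=s_i$, to
$$\phi_j^i:=\phi_j^1+g_1+\dots+g_{i-1},\qquad j\in J_i.$$
It provides points $x_j$, a function $h$, and a projection $\Pi$ onto a space $E$ with $\dim E\le|J_i|$.

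Let $\zeta$ be a standard Gaussian vector in $E$, and put $\rho:=(\varepsilon\sigma^{1+D+\alpha})^{1/2}$. By (3.4),
$$\sum_j\mathbb E\Delta_j(\rho\zeta)\le2\sigma\big(\sigma^\alpha|J_i|+1\big).$$
Define $J_{i+1}:=\{j\in J_i\mid\mathbb E\Delta_j(\rho\zeta)>4\sigma\}$. Then $2|J_{i+1}|\le\sigma^\alpha|J_i|+1$. Whether or not $J_{i+1}$ is empty, this implies
$$|J_{i+1}|\le\sigma^\alpha|J_i|. \tag{3.6}$$
For $j\in J_i\setminus J_{i+1}$, inequality (3.5) gives
$$\mathbb E\sup_{x,x'\in M_j}\langle\zeta,x-x'\rangle\le\frac{4\sigma+2\delta}\rho=O\big(\sigma^{(1-D-\alpha)/2}\big).$$
For each $l\in J_i$, the number $w(\Pi(M_j-x_l))$ exceeds the left-hand side by at most $2$.

Let $S$ be the union of the sets $\Pi(M_j-x_l)$ over $j\in J_i\setminus J_{i+1}$ and $l\in J_i$. There are at most $N^2$ of them. Since $D>1$, it follows from (2.4) that $w(S)=O(\sigma^{(1-D-\alpha)/2})$. Lemma 2.3 now provides an integer $K=O(\sigma^{1-D-\alpha})$ and a mapping $G\colon E\to\mathbb R^K$ with
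$$\|G\|_2^2\le3N,\qquad\|Gu\|\ge\|u\|-\theta/2\ \text{ on }S.$$
Put $P_i:=2s_iG\Pi$ and
$$g_i(x):=\min\Big\{3s_i,\ \min_{l\in J_i}\big[h(x_l)+\|P_i(x-x_l)\|\big]\Big\}.$$
This function is controlled by $P_i$ and satisfies $|g_i|\le3s_i$. For $j\in J_i\setminus J_{i+1}$, $x\in M_j$, and $l\in J_i$ we have
$$h(x)\le h(x_l)+2s_i\|\Pi(x-x_l)\|\le h(x_l)+\|P_i(x-x_l)\|+\theta s_i.$$
Since also $h(x)\le3s_i$, we obtain
$$h\le g_i+\theta s_i\ \text{ on }M_j,\qquad g_i(x_j)\le h(x_j)\qquad(j\in J_i\setminus J_{i+1}). \tag{3.7}$$
Finally, $P_i$ has rank at most $K$, and $\|P_i\|_2^2=O(\sigma^{2-D})$. Hölder's inequality yields
$$\|P_i\|_\beta^\beta\le K^{1-\beta/2}\|P_i\|_2^\beta=O\big(\sigma^{1+\beta/2-D-\alpha(1-\beta/2)}\big)\to0. \tag{3.8}$$

*Step 4: conclusion for $0<\beta<2$.* Put $g:=-\langle y_0,\cdot\rangle+g_1+\dots+g_k$. As $k$ is fixed, (2.3) and (3.8) show that for small $\sigma$ this function is controlled by an operator $P$ with $\|P\|_\beta\le3\varepsilon$.

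By (3.6) we have $|J_{k+1}|\le\sigma^{\alpha k-D}<1$. Hence each index $j$ lies in some $J_i\setminus J_{i+1}$. Let $x\in M(\phi_j+g,\sigma)$. Since $\sigma+6\sum_ls_l\le\delta$, it follows from (3.1) that $x\in M_j$. With $h$ and $x_j$ taken from round $i$, relations (3.7) and (3.1) give
$$\begin{aligned}
(\phi_j^i+h)(x)&\le(\phi_j^i+g_i)(x)+\theta s_i\\
&\le(\phi_j^i+g_i)(x_j)+\theta s_i+\sigma+6\sum_{l>i}s_l\\
&\le(\phi_j^i+h)(x_j)+3\theta s_i.
\end{aligned}$$
By (3.3), the point $x$ lies within $\eta$ of one of the finitely many points chosen in round $i$. △

**Theorem 3.2 (simultaneous variational principle for set-valued mappings).** *Let $F$ be admissible, $\beta\ge0$, and $\varepsilon>0$. Let $T_1,T_2,\dots$ be nonempty compact subsets of $Y$, each of upper box dimension less than $D_\beta$. Then there are a function $g\colon X\to\mathbb R$ with $g\xi\in\mathcal G_\beta(\varepsilon)$ and compact sets $\Xi_i\subset X$ such that*
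$$\emptyset\ne\operatorname*{argmin}_X\big[\varphi(t,\cdot)+g\big]\subset\Xi_i\quad\text{for all }t\in T_i\text{ and all }i.$$
*For $\beta=0$ the function $g$ can be chosen linear.*

**Proof.** After rescaling, assume $\operatorname{dom}F\subset\mathbb B$. After taking finite unions, assume $T_1\subset T_2\subset\cdots$. We choose inductively numbers $\delta_n>0$ and functions $g_n$, controlled by operators $P_n$ and vanishing at $0$, such that
$$A_n:=\bigcup_{t\in T_n}M\big(\varphi(t,\cdot)+g_1+\dots+g_n,\ \delta_n\big)\quad\text{is }2^{-n}\text{-small}.$$

At stage $n$, take $D<D_\beta$ larger than the upper box dimension of $T_n$. For small $\sigma$, this set has a $\sigma/(4\ell)$-net $\{t_j\}$ with at most $\sigma^{-D}$ points. Apply Lemma 3.1 with $\eta=2^{-n}$ to the functions $\varphi(t_j,\cdot)+g_1+\dots+g_{n-1}$, and subtract a constant to get $g_n(0)=0$. By (3.1), we may take $\delta_n=\sigma/2$.

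The number $\|P_n\|_\beta$ can be made as small as we wish at each stage. We can therefore ensure that
$$\sum_{l>n}|g_l|\le\delta_n/4\ \text{ on }\mathbb B\quad\text{for all }n$$
and that $g:=\sum_ng_n$ satisfies $g\xi\in\mathcal G_\beta(\varepsilon)$. For $\beta>0$ the latter uses (2.3). For $\beta=0$ the series is a norm-convergent series of linear functionals.

Now (3.1) gives $M(\varphi(t,\cdot)+g,\delta_n/2)\subset A_n$ whenever $t\in T_i$ and $n\ge i$. Every minimizing sequence of $\varphi(t,\cdot)+g$ is thus totally bounded, and lower semicontinuity gives a minimizer. All minimizers for $t\in T_i$ lie in the totally bounded set $\bigcap_{n\ge i}A_n$, whose closure we take as $\Xi_i$. △

## 4 A Lipschitzian problem with few efficient points

In this section the exponents $\beta\ge0$ and $D$ are related by
$$D>D_\beta\qquad\text{or}\qquad D=\beta\ge2. \tag{4.1}$$
The example rests on the following fact: the image of a basis vector under an operator in $\mathcal S_\beta$ can usually be imitated by the image of a short combination of later basis vectors.

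**Lemma 4.1 (imitation by later coordinates).** *Let $(e_n)_{n\ge1}$ be orthonormal in $X$, let $Q\in\mathcal S_\beta$, and assume* (4.1). *For $I\subset\mathbb N$ and $n\in I$ put*
$$r_n(I):=\inf\big\{\|v\|^2+\|Qv-Qe_n\|\ \big|\ v\in\operatorname{span}\{e_k\mid k\in I,\ k>n\}\big\}.$$
*Then $r_n(I)\le\|Qe_n\|$ and $\sup_I\sum_{n\in I}r_n(I)^D<\infty$.*

**Proof.** The first assertion follows by taking $v=0$. If $\beta\ge2$, then $D\ge\beta$, and the second follows from the standard inequality $\sum_n\|Qe_n\|^D\le\|Q\|_D^D$. The case $\beta=0$ reduces to that of a small positive $\beta$. So assume $0<\beta<2$.

Fix $r\in(0,1]$ and a finite set $I'\subset I$ on which $r_n(I)>r$. Consider the vectors $b_n:=(e_n,r^{-1/2}Qe_n)$, $n\in I'$, in the Hilbert direct sum. Since $u^2/r\ge u-r/4$ for real $u$, the squared distance from $b_n$ to the span of the later vectors $b_k$ is at least
$$1+\inf_v\Big(\|v\|^2+\frac{\|Qv-Qe_n\|^2}r\Big)\ge1+r_n(I)-\frac r4\ge1+\frac{3r}4,$$
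where $v$ ranges as in the definition of $r_n(I)$.

The product of these squared distances is the Gram determinant of $(b_n)_{n\in I'}$. It equals $\det(\mathrm{Id}+r^{-1}Q_0^*Q_0)$, where $Q_0$ is the restriction of $Q$ to $\operatorname{span}\{e_n\mid n\in I'\}$. Restriction does not increase singular values. Using $\log(1+3r/4)\ge r/2$ and $\log(1+u)\le(2/\beta)u^{\beta/2}$ for $u\ge0$, we obtain
$$\frac r2|I'|\le\sum_i\log\Big(1+\frac{\lambda_i(Q)^2}r\Big)\le\frac2\beta\|Q\|_\beta^\beta\,r^{-\beta/2}.$$
Thus at most $(4/\beta)\|Q\|_\beta^\beta\,r^{-1-\beta/2}$ indices satisfy $r_n(I)>r$. As $r_n(I)\le\|Q\|$ and $D>1+\beta/2$, summation over dyadic values of $r$ gives a bound independent of $I$. △

Given $f\colon\Omega\to Z$ and an operator $P$, let $\operatorname{Ek}(P)$ be the set of points $\bar x\in\Omega$ such that
$$f(x)-f(\bar x)+\|P(x-\bar x)\|\xi\notin\operatorname{int}\Theta\quad\text{for all }x\in\Omega\text{ near }\bar x. \tag{4.2}$$
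This is the weak local form of (1.2) for the seminorm $\|P\cdot\|$. We write $\mathbb B_Y$ for the closed unit ball of $Y$.

**Theorem 4.2 (one example for all Schatten classes).** *There are a nonempty closed bounded set $\Omega\subset X$, a Lipschitzian mapping $f\colon\Omega\to Z$, and $\varepsilon_0>0$ such that the following hold whenever $P\in\mathcal S_\beta$ and* (4.1) *is satisfied.*

(i) $\mathcal H^D(\operatorname{Ek}(P))=0$.

(ii) *If $g\colon X\to Z$ is controlled by $P$, then the set of local weak minimizers of $f+g$ on $\Omega$ and its image under $f+g$ are $\mathcal H^D$-null.*

(iii) *If in addition $g(0)=0$ and $\|P\|\le\varepsilon_0$, then $\mathcal H^D\big(R(f+g)\cap\frac12\mathbb B_Y\big)=0$.*

**Proof.** *Step 1: construction.* Identify $X$ with an orthogonal sum $Y\oplus X_0$, and take an orthonormal sequence $(e_n)_{n\ge1}$ in $X_0$. Partition the positive integers into the sets
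$$I_a:=\{2^a(2j+1)\mid j\ge0\},\qquad a=0,1,2,\dots.$$
For $n\in I_a$, call $a(n):=a$ the *parent* of $n$. Since $a(n)\le n/2$, this defines a tree with root $0$ in which every node has infinitely many children. A *branch* is a sequence $\nu=(n_1,n_2,\dots)$ with $n_1\in I_0$ and $n_{k+1}\in I_{n_k}$.

Assign to each $n\in I_a$ a pair $(t_n,u_n)$ with
$$t_n\in\mathbb B_Y,\qquad u_n\in\mathbb B\cap\operatorname{span}\{e_k\mid k\in I_a,\ k<n\}.$$
Do this so that every point of $\mathbb B_Y\times(\mathbb B\cap\operatorname{span}\{e_k\mid k\in I_a\})$ is the limit of a subsequence of $(t_n,u_n)_{n\in I_a}$. It suffices to list a countable dense set with infinite repetition, inserting pairs $(0,0)$ whenever the support condition requires a delay.

For a branch $\nu$ and $\tau\in\mathbb B_Y$ define
$$x_\nu:=\sum_{n\in\nu}4^{-a(n)}(u_n+e_n),$$
$$\psi(\tau,\nu):=\sum_{n\in\nu}4^{-a(n)}\Big(\|u_n\|^2+\min\big\{1,\,2^{a(n)}\|\tau-t_n\|\big\}\Big).$$
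In either series, the terms following the node $n$ have total norm at most $3\cdot4^{-n}$. In particular, $\|x_\nu\|\le3$. Moreover, $\psi(\cdot,\nu)$ is $2$-Lipschitzian.

If $a$ is the last common node of two distinct branches, possibly the root, then
$$4^{-a}\le\|x_\nu-x_{\nu'}\|\le6\cdot4^{-a},\qquad|\psi(\tau,\nu)-\psi(\tau,\nu')|\le3\cdot4^{-a}. \tag{4.3}$$
For the lower bound, let $n\in\nu$ and $n'\in\nu'$ be the children of $a$, say with $n<n'$. The $e_{n'}$-coordinate of $x_{\nu'}$ is $4^{-a}$, and that of $x_\nu$ is zero.

By this lower bound and induction, the branches of a Cauchy sequence of points $x_\nu$ eventually agree at each fixed depth. By the upper bound, the sequence converges to the point of the limiting branch. Hence
$$\Omega:=\{(\tau,x_\nu)\mid\tau\in\mathbb B_Y,\ \nu\text{ a branch}\}$$
is closed and lies in $4\mathbb B$. With $c:=\kappa/8$, put
$$f(\tau,x_\nu):=\tau+c\,\psi(\tau,\nu)\xi.$$
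This mapping is well defined and Lipschitzian by (4.3). It is admissible, and so is each of its Lipschitzian perturbations.

*Step 2: proof of* (i). Put $Q:=P/c$, and let $r_n:=r_n(I_{a(n)})$ be as in Lemma 4.1. If $(\tau,x_\nu)\in\operatorname{Ek}(P)$, then
$$\psi(\tau,\nu)\le\psi(\tau,\nu')+\|Q(x_{\nu'}-x_\nu)\| \tag{4.4}$$
for all branches $\nu'$ that share a sufficiently long initial segment with $\nu$.

Fix a large $n\in\nu$, let $a=a(n)$, and take any $u\in\mathbb B\cap\operatorname{span}\{e_k\mid k\in I_a\}$. Let $n'\to\infty$ along a subsequence of $I_a$ with $(t_{n'},u_{n'})\to(\tau,u)$, and use in (4.4) any branch $\nu'$ through $n'$. The terms following $n'$ vanish in the limit, and $Qe_{n'}\to0$ by compactness. Drop from $\psi(\tau,\nu)$ the nonnegative terms following $n$, and multiply by $4^a$. Since $4^{a-n}\le2^{-n}$, the result is
$$\|u_n\|^2+\min\{1,2^a\|\tau-t_n\|\}\le\|u\|^2+\|Q(u-u_n-e_n)\|+3\|Q\|2^{-n}. \tag{4.5}$$

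First take $u=0$. The vectors $u_n+e_n$, $n\in\nu$, are bounded and mutually orthogonal, so their images under $Q$ tend to zero. Thus for all large $n\in\nu$ we have
$$\|u_n\|^2\le\tfrac12,\qquad 2^{a(n)}\|\tau-t_n\|<1,\qquad r_n\le\|Qe_n\|<\tfrac12.$$

Next let $v$ run through a minimizing sequence in the definition of $r_n$, with $\|v\|^2\le1/2$. As $v$ is orthogonal to $u_n$, the vector $u=u_n+v$ satisfies $\|u\|^2=\|u_n\|^2+\|v\|^2\le1$. Substituting it into (4.5) and passing to the limit gives
$$\|\tau-t_n\|\le\rho_n:=2^{-a(n)}\big(r_n+3\|Q\|2^{-n}\big)\quad\text{for all large }n\in\nu.$$

Therefore each point of $\operatorname{Ek}(P)$ belongs to infinitely many of the sets
$$\Omega_n:=\{(\tau,x_\nu)\in\Omega\mid n\in\nu,\ \|\tau-t_n\|\le\rho_n\},$$
and $\operatorname{diam}\Omega_n\le2\rho_n+6\cdot4^{-n}$. Lemma 4.1 yields
$$\sum_n\big(2^{-a(n)}r_n\big)^D=\sum_{a\ge0}2^{-aD}\sum_{n\in I_a}r_n(I_a)^D<\infty.$$
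Hence $\sum_n(\operatorname{diam}\Omega_n)^D<\infty$. Since every tail of the sequence $(\Omega_n)$ covers $\operatorname{Ek}(P)$, assertion (i) follows.

*Step 3: proof of* (ii). If $\bar x$ is a local weak minimizer of $f+g$, then for $x\in\Omega$ near $\bar x$ we get from (2.1) that
$$0\le\gamma\big((f+g)(x)-(f+g)(\bar x)\big)\le\gamma\big(f(x)-f(\bar x)\big)+\ell\|P(x-\bar x)\|.$$
So $\bar x\in\operatorname{Ek}(\ell P)$. It remains to apply (i) and the fact that Lipschitzian mappings preserve $\mathcal H^D$-null sets.

*Step 4: proof of* (iii). Write $g=g_Y+g_0\xi$ with $g_Y$ taking values in $Y$. Choose $\varepsilon_0$, depending only on $Y$, $\xi$, and $\kappa$, so that $\|P\|\le\varepsilon_0$ makes both components Lipschitzian with constant $\min\{1,\kappa\}/8$. Then $\|g_Y\|\le1/2$ on $\Omega$.

Let $t\in R(f+g)\cap\frac12\mathbb B_Y$, and let $(\tau,x_\nu)$ minimize over $\Omega$ the function
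$$\gamma\big(\tau+g_Y(\tau,x_\nu)-t\big)+c\,\psi(\tau,\nu)+g_0(\tau,x_\nu). \tag{4.6}$$
The mapping $t-g_Y(\cdot,x_\nu)$ is a contraction of $\mathbb B_Y$ into itself. Denote its fixed point by $\tau'$. The first term of (4.6) vanishes at $(\tau',x_\nu)$, and by (2.1) it is at least $\frac78\kappa\|\tau-\tau'\|$ at $(\tau,x_\nu)$. The sum of the other two terms differs at these points by at most $\frac38\kappa\|\tau-\tau'\|$.

Minimality thus forces $\tau=\tau'$, that is, $t=\tau+g_Y(\tau,x_\nu)$. Since $(\tau,x_\nu)$ is a weak minimizer of $f+g$, the set in (iii) lies in a Lipschitzian image of the null set from (ii). △

## 5 Exact dimension and coercivity of multiobjective problems

We now put the two results together. The dimension of the attained set has to be measured locally. For the usual Pareto order, for instance, a minimizer of just one objective already makes an unbounded $(m-1)$-dimensional face of the front attained.

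**Theorem 5.1 (exact dimension of the attainable front).** *Let $\beta\ge0$ and $d:=\min\{m-1,D_\beta\}$.*

(i) *For every admissible $F$ and every $\varepsilon>0$ there is $g\in\mathcal G_\beta(\varepsilon)$, with values in $\mathbb R\xi$, such that*
$$\dim_H\big(R(F+g)\cap U\big)\ge d\quad\text{for every nonempty open set }U\subset Y.$$

(ii) *For the mapping $f$ of Theorem* 4.2, *which does not depend on $\beta$, one has*
$$\dim_H\big(R(f+g)\cap\tfrac12\mathbb B_Y\big)\le d\quad\text{for every }g\in\mathcal G_\beta(\varepsilon_0).$$

**Proof.** Every ball of $Y$ contains self-similar compact sets whose Hausdorff and box dimensions equal any prescribed number in $(0,m-1)$. Products of $m-1$ equal Cantor sets will do. In each ball of a countable base of $Y$, choose a sequence of such sets whose dimensions increase strictly to $d$. Theorem 3.2, applied to this countable family, gives (i). Assertion (ii) follows from Theorem 4.2(iii) and $\dim Y=m-1$. △

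**Theorem 5.2 (threshold for coercivity).** *For $\beta>0$ the following are equivalent.*

(a) *Either $m=2$ or $\beta>m-1$.*

(b) *For every admissible $F$ and every $\varepsilon>0$ there is $g\in\mathcal G_\beta(\varepsilon)$ such that $(F+g)(X)-\Theta$ is closed.*

(c) *For every admissible $F$ with bounded range and every $\varepsilon>0$ there is $g\in\mathcal G_\beta(\varepsilon)$ such that $F+g$ satisfies the coercivity condition* (1.3).

**Proof.** Condition (a) implies $m-1<D_\beta$. Theorem 3.2 then applies to the balls $T_i=i\mathbb B_Y$ and gives a perturbation $g$ with values in $\mathbb R\xi$ such that $R(F+g)=Y$. This proves (b).

If $F(X)$ is bounded, there is an index $i$ such that every $z\in(F+g)(X)$ has the form $t+r\xi$ with $t\in T_i$. The perturbed scalar problem for this $t$ has a minimizer in $\Xi_i$ with value at most $r$. By (2.2), some $z'\in(F+g)(\Xi_i)$ satisfies $z'\le z$. This proves (c).

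Suppose now that (a) fails. Then $m-1\ge2$ and $\mathcal S_\beta\subset\mathcal S_{m-1}$. Theorem 4.2(iii), with both exponents equal to $m-1$, shows that $R(f+g)\cap\frac12\mathbb B_Y$ is Lebesgue null in $Y$ for every $g\in\mathcal G_\beta(\varepsilon_0)$. So (b) fails. If $f+g$ satisfied (1.3), each continuous function $\gamma((f+g)(\cdot)-t)$ would attain its infimum over $\Omega$ on the compact set $\Xi\cap\Omega$. That would give $R(f+g)=Y$, so (c) fails as well. △

The last argument also excludes (b) and (c) when $\beta=0$ and $m\ge3$. Our results do not decide (b) and (c) when $\beta=0$ and $m=2$, although Theorem 5.1 does cover that case.

**Remark 5.3 (comparison with earlier results).** The vector principles in [3, 8] produce one minimizer of the perturbed problem. The parametric principle of Deville and Procházka [6] treats a family of problems under convexity assumptions and lets the perturbation vary with the parameter. In Theorem 3.2 the problems are nonconvex and share one perturbation. The generic results of Zaslavski [18] assume that closed bounded sets are compact, and the existence results of [10] are finite-dimensional, so the obstruction in Theorem 4.2 cannot arise there.

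The closest precedents we know for that obstruction come from differentiability theory. Matoušek and Matoušková [13] construct an equivalent norm on Hilbert space whose points of Fréchet differentiability form an Aronszajn null set. Lindenstrauss, Preiss, and Tišer [12] find dimension thresholds for the simultaneous differentiability of Lipschitzian functions. We know of no earlier occurrence of the exponent (1.4) in perturbed optimization.

**Remark 5.4 (origin of the techniques).** The passage from localization to attainment in Theorem 3.2 follows the scheme of Deville, Godefroy, and Zizler [5]. The identity in (3.2) is Asplund's device from [2], and the quadratic penalty leading to (3.4) is in the spirit of Borwein and Preiss [4]. The determinant estimate in Lemma 4.1 is a form of the elliptical potential argument used in sequential regression [1, 11].

## References

[1] ABBASI-YADKORI, Y., PÁL, D. and SZEPESVÁRI, C. (2011) Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24**.

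[2] ASPLUND, E. (1969) Čebyšev sets in Hilbert space. *Trans. Amer. Math. Soc.* **144**, 235–240.

[3] BAO, T.Q. and MORDUKHOVICH, B.S. (2007) Variational principles for set-valued mappings with applications to multiobjective optimization. Research Report 2007 #2, Department of Mathematics, Wayne State University.

[4] BORWEIN, J.M. and PREISS, D. (1987) A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303**, 517–527.

[5] DEVILLE, R., GODEFROY, G. and ZIZLER, V. (1993) A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions. *J. Funct. Anal.* **111**, 197–212.

[6] DEVILLE, R. and PROCHÁZKA, A. (2009) A parametric variational principle and residuality. *J. Funct. Anal.* **256**, 3568–3587.

[7] EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

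[8] FINET, C., QUARTA, L. and TROESTLER, C. (2003) Vector-valued variational principles. *Nonlinear Anal.* **52**, 197–218.

[9] GERTH, C. and WEIDNER, P. (1990) Nonconvex separation theorems and some applications in vector optimization. *J. Optim. Theory Appl.* **67**, 297–320.

[10] KIM, D.S., MORDUKHOVICH, B.S., PHAM, T.-S. and TUYEN, N.V. (2018) Existence of efficient and properly efficient solutions to problems of constrained vector optimization. arXiv:1805.00298.

[11] LAI, T.L. and WEI, C.Z. (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10**, 154–166.

[12] LINDENSTRAUSS, J., PREISS, D. and TIŠER, J. (2012) *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces.* Princeton University Press, Princeton.

[13] MATOUŠEK, J. and MATOUŠKOVÁ, E. (1999) A highly non-smooth norm on Hilbert space. *Israel J. Math.* **112**, 1–27.

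[14] McCARTHY, C.A. (1967) $c_p$. *Israel J. Math.* **5**, 249–271.

[15] SCHECHTMAN, G. (2006) Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* **200**, 125–135.

[16] STEGALL, C. (1978) Optimization of functions on certain subsets of Banach spaces. *Math. Ann.* **236**, 171–176.

[17] VERSHYNIN, R. (2018) *High-Dimensional Probability.* Cambridge University Press, Cambridge.

[18] ZASLAVSKI, A.J. (2006) A generic result in vector optimization. *J. Inequal. Appl.* **2006**, Article ID 54027.
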